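# The speed of the law of large numbers for the Adaptive Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adaptive Metropolis (AM) algorithm of Haario, Saksman and Tamminen satisfies a strong law of large numbers. We study how fast the probability of an error of fixed size tends to zero, for the original algorithm with regularization $\varepsilon>0$ and for bounded test functions. We prove a deviation inequality for bounded densities on $\mathbb R^d$ that have either bounded support, or sufficiently light tails and regular contours. If in the latter case $-\log\pi(x)$ is of order $|x|^p$ with $p>1$, the error probability after $n$ steps is eventually at most $\exp(-cn^\beta)$, where
$$\beta=\frac{p(d+2)}{p(d+2)+d(d+1)}.$$
This exponent is attained by a smooth target for each $d$ and $p$, and by every target in the class when $d=1$. For the Gaussian distribution on the line it equals $3/4$. Moreover, among all target densities, the decay is exponential for every bounded test function precisely when the density is bounded and has bounded support, up to null sets.

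2020 Mathematics Subject Classification: 65C05, 60J22, 60F10.
Keywords: adaptive MCMC, deviation inequality, ergodicity, large deviations, Metropolis algorithm

## 1 Introduction

The AM algorithm is a random walk Metropolis algorithm whose Gaussian proposal has a covariance computed from the whole past of the chain. Its basic justification is Theorem 1 of [Haario *et al.* 2001]: if the target density $\pi$ is bounded and has bounded support, then the averages of a bounded function converge almost surely to its integral. General theories of adaptive MCMC have since been built on the Poisson equation [Andrieu and Moulines 2006] and on coupling [Roberts and Rosenthal 2007]. For further developments see [Fort *et al.* 2011], [Laitinen and Vihola 2024] and [Chotard 2026].

The work closest to ours is [Saksman and Vihola 2010]. It proves the strong law and a central limit theorem for AM on $\mathbb R^d$, when $\pi$ has regular contours and the radial derivative of $-\log\pi$ grows faster than some positive power of $|x|$. The probability bounds in that proof decay polynomially in the length $n$ of the run. Quantitative results for other adaptive schemes include concentration under curvature assumptions [Pillai and Smith 2013], almost sure rates under increasingly rare adaptation [Hofstadler *et al.* 2024], and bounds for the marginal distributions [Brown and Rosenthal 2024]. To our knowledge, the order of the error probabilities of AM on an unbounded domain has not been determined for any target.

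For the targets just mentioned, a Metropolis chain with a fixed proposal has exponentially small error probabilities. We show that adaptation changes this. An early excursion into the tails may inflate the covariance so much that nearly all proposals are rejected for the rest of the run. The main task is to bound the damage that such an excursion can do.

Specifically, let $\varepsilon>0$, and let $\pi$ satisfy either the assumptions of [Haario *et al.* 2001] or condition (II) of Section 2, which is weaker than the assumptions of [Saksman and Vihola 2010]. Write $R(m)$ for the radius of the region where $\pi$ is at least $e^{-m}$ times its supremum, and let $m_n$ be, up to rounding, the solution of
$$m\,R(m)^{d(d+1)/(d+2)}=n.$$
Our main result, Theorem 1, implies that *for a bounded function, an error of fixed size has probability at most $\exp(-cm_n)$ for large $n$*. It also covers errors as small as a constant times $n^{-1/2}\log n$. Both strong laws quoted above follow, with almost sure rates.

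The speed $m_n$ is exact for every target of type (II) on the line. In each dimension and for each $p>1$, it is also exact for some smooth target with $-\log\pi$ of order $|x|^p$ (Theorem 6). Furthermore, the two boundedness assumptions of [Haario *et al.* 2001] are necessary and sufficient for exponential decay for all bounded functions (Theorem 7).

Section 2 fixes the algorithm and the targets. In Section 3 we deduce Theorem 1 from an auxiliary theorem, which is proved in Section 4. Section 5 contains the lower bounds. The Appendix shows that the exponent is of order $1/d$ even for the standard Gaussian target.

## 2 Description of the algorithm and the targets

Let $\pi$ be a probability density on $\mathbb R^d$, and write $\pi f=\int f(x)\pi(x)\,dx$. The parameters of the algorithm are numbers $s_d,\varepsilon>0$, an integer $t_0\ge1$ and a positive definite matrix $C_0$. The chain starts at $X_0=x_0$. Given $X_0,\dots,X_k$, a candidate $Y$ is drawn from the normal distribution with mean $X_k$ and covariance $\Gamma_k$. It becomes $X_{k+1}$ with probability $\alpha(X_k,Y)$, where
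$$\alpha(x,y)=\min\bigl(1,\pi(y)/\pi(x)\bigr),$$
and otherwise $X_{k+1}=X_k$. We set $\alpha(x,y)=0$ if $\pi(y)=0$, and $\alpha(x,y)=1$ if $\pi(x)=0<\pi(y)$. The covariance is
$$\Gamma_k=\begin{cases}C_0,&k<t_0,\\ s_d\,(A_k/k+\varepsilon I),&k\ge t_0,\end{cases}\qquad A_k=\sum_{i=0}^k(X_i-\overline X_k)(X_i-\overline X_k)^T,\tag{1}$$
where $\overline X_k$ is the mean of $X_0,\dots,X_k$. For $u\in\mathbb R^d$ we have
$$u^TA_ku=\min_{b\in\mathbb R}\sum_{i=0}^k(u\cdot X_i-b)^2.\tag{2}$$
In particular, $A_k$ increases with $k$ in the matrix order, and $\|A_k\|\le\sum_{i\le k}|X_i|^2$.

Choose $\varepsilon_0\in(0,s_d\varepsilon]$ with $C_0\ge\varepsilon_0I$. Every $\Gamma_k$ then belongs to the set $\mathcal C$ of symmetric matrices $C\ge\varepsilon_0I$. For $C\in\mathcal C$ put
$$D_C=(\det C/\varepsilon_0^d)^{1/2}\ge1,\qquad |z|_C=|C^{-1/2}z|\le|z|/\sqrt{\varepsilon_0},$$
and abbreviate $D_k=D_{\Gamma_k}$. The centered normal density with covariance $C$ is
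$$q_C(z)=\gamma_0D_C^{-1}e^{-|z|_C^2/2},\tag{3}$$
where $\gamma_0$ depends only on $d$ and $\varepsilon_0$. The corresponding Metropolis transition probability $P_C$ leaves $\pi$ invariant and satisfies
$$(P_Cg-g)(x)=\int q_C(y-x)\alpha(x,y)\bigl(g(y)-g(x)\bigr)\,dy.\tag{4}$$

We consider two classes of targets. Each comes with a state space $S$ and a function $U\ge0$ on $S$, and in both we require $M=\sup\pi<\infty$.

**(I)** The density vanishes outside a bounded Borel set $S$. Here we put $U\equiv0$.

**(II)** We have $S=\mathbb R^d$. The density is bounded away from zero on bounded sets and differentiable outside some ball, and $U=\log(M/\pi)$ satisfies
$$\lim_{|x|\to\infty}\frac{\partial_rU(x)}{\sqrt{\log|x|}}=\infty,\qquad\liminf_{|x|\to\infty}\frac{\partial_rU(x)}{|\nabla U(x)|}>0,\tag{5}$$
where $\partial_rU(x)=\nabla U(x)\cdot x/|x|$.

The letter $c$ denotes positive constants that may change at each occurrence. Until Section 5 they depend only on the target and the parameters, unless stated otherwise. We write $a\asymp b$ if $a/b$ lies between two such constants. In both classes
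$$|x|\le c\,(1+U(x))\quad\text{on }S,\tag{6}$$
and therefore $\pi(e^{sU})<\infty$ for $s<1$. We shall use the notation $V=e^{U/4}$.

**Remark 1** Class (I) is that of [Haario *et al.* 2001]. In [Saksman and Vihola 2010, Theorem 10] the first condition in (5) is assumed with $|x|^{\rho-1}$, for some $\rho>1$, in place of $\sqrt{\log|x|}$. The assumption $\varepsilon>0$ is used throughout this paper. For the case $\varepsilon=0$ see [Vihola 2011].

## 3 Speed of convergence of the AM chain

For $m\ge0$ define
$$R(m)=1+\sup\bigl(\{0\}\cup\{|x|:x\in S,\ U(x)\le m\}\bigr),\qquad T(m)=mR(m)^\theta,\qquad\theta=\frac{d(d+1)}{d+2},$$
and let $m_n$ be the largest integer $m$ with $T(m)\le n$. By (6), $m_n\ge cn^{1/(1+\theta)}$ for large $n$. In class (I) we have $m_n\asymp n$. In class (II), if $U(x)\asymp|x|^p$ for large $|x|$, then $m_n\asymp n^{p/(p+\theta)}$, which gives the exponent in the abstract.

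For $u\ge1$ put
$$\psi(u)=\Bigl(1+\int_1^uv^{-d/2}\,dv\Bigr)^{1/2}\le\sqrt u.$$
This function is bounded if $d\ge3$. The error of the simulation is measured by
$$Z_n=Z_n(f)=\sum_{k=0}^n\bigl(f(X_k)-\pi f\bigr).$$

**Theorem 1** *Let $\pi$ satisfy* (I) *or* (II). *There is a constant $c_0\ge1$, depending only on the target and the parameters, with the following property. Let $x_0\in S$, let $f$ be measurable with $|f-\pi f|\le1$, and let $n\ge3$. If $m\ge c_0\log^2n$ and $T=T(m)\le n$, then the AM chain satisfies*
$$\mathbf P\Bigl(\max_{k\le n}|Z_k|>c_0\bigl(\sqrt{nm}+T\,\psi(n/T)\bigr)\Bigr)\le V(x_0)^2e^{-m/4}.\tag{7}$$
*Consequently, for all $n\ge3$ and $0<\delta\le1$,*
$$\mathbf P\Bigl(\max_{k\le n}|Z_k|\ge\delta n\Bigr)\le V(x_0)^2\exp\Bigl(c_0\log^2n-\frac{\delta^2m_n}{36c_0^2}\Bigr).\tag{8}$$

We derive this from a result that holds for any rule of choosing the covariances. For $C,C'\in\mathcal C$ let
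$$\varrho(C,C')=\min\{\eta\ge0:\ e^{-\eta}C\le C'\le e^\eta C\}.$$

**Theorem 2** *Let $\pi$ satisfy* (I) *or* (II). *Let $(X_k,\Gamma_k)$ be any process in $S\times\mathcal C$ that is adapted to a filtration $(\mathcal F_k)$, has $X_0=x_0$, and is such that $X_{k+1}$ has distribution $P_{\Gamma_k}(X_k,\cdot)$ given $\mathcal F_k$. Put $\Delta_k=\sum_{i<k}\varrho(\Gamma_i,\Gamma_{i+1})$ and let $u>0$.*

(i) *For $1/2\le s<1$,*
$$\mathbf P\Bigl(\max_{k\le n}U(X_k)>u\Bigr)\le\bigl(e^{sU(x_0)}+c(s)n\bigr)e^{-su}.$$

(ii) *Let $r\ge1$. Outside an event of probability at most $cV(x_0)^2e^{-u}$, the estimate*
$$\sum_{i\le k}|X_i|^2\le c(k+1)+cr^{d+1}(u+\Delta_k)$$
*holds for every $k$ such that $|X_i|\le r$ and $\Gamma_i\le r^2I$ for all $i\le k$.*

(iii) *There is a constant $c_*\in(0,1]$ as follows. Let $|f-\pi f|\le1$ and $0<\lambda\le1$. Outside an event of probability at most $cV(x_0)^2e^{-u}$, the estimate*
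$$|Z_k|\le c\lambda\sum_{i\le k}D_i+\frac{u+c\log(3/\lambda)\Delta_k}{\lambda}$$
*holds for every $k$ such that $\lambda D_i\le c_*$ for all $i\le k$.*

**Proof of Theorem 1.** Write $R=R(m)$ and $H=\sqrt{nm}+T\psi(n/T)$. Then $m\le T\le H\le2n$, and $R\le cn$ by (6). The constants $c$ below do not depend on the choice of $c_0\ge1$.

By (i) with $s=1/2$, outside an event of probability $(V(x_0)^2+cn)e^{-m/2}$ we have $U(X_k)\le m$ for all $k\le n$. In that case $|X_k|\le r$ and $\Gamma_k\le r^2I$ for $k\le n$, with $r=cR$.

We first bound $\Delta_n$ in that case. If $0<B\le B'$ are matrices, then $B'\le(\det B'/\det B)B$. The matrices $k\Gamma_k$ increase for $k\ge t_0$, and so
$$\varrho(\Gamma_k,\Gamma_{k+1})\le\log\frac{k+1}{k}+\log\frac{\det((k+1)\Gamma_{k+1})}{\det(k\Gamma_k)},\qquad k\ge t_0.$$
These bounds telescope. The only earlier change of covariance contributes at most $\log(r^2/\varepsilon_0)$. Hence
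$$\Delta_n\le c\log n.\tag{9}$$

Next apply (ii) with $u=m$. Outside its exceptional event, $\|\Gamma_k\|\le c(1+mR^{d+1}/k)$ for $1\le k\le n$. The definition of $\theta$ gives $(mR^{d+1})^{d/2}=T^{1+d/2}/m$, and thus
$$D_k\le c\Bigl(1+\frac Tm\Bigl(\frac Tk\Bigr)^{d/2}\Bigr).$$
With $k_0=\lceil T\rceil$ it follows that
$$\max_{k_0\le k\le n}D_k\le\frac{cH}{m},\qquad\sum_{k=k_0}^nD_k\le c\Bigl(n+\frac{T^2\psi(n/T)^2}{m}\Bigr)\le\frac{cH^2}{m}.\tag{10}$$

Let $\lambda$ be a constant multiple of $m/H$, so small that $\lambda\le1$ and the first bound in (10) implies $\lambda D_k\le c_*$. We apply (iii) with $u=m$ to the process restarted at time $k_0$, conditionally on $X_0,\dots,X_{k_0}$. When $U(X_{k_0})\le m$, the exceptional event has conditional probability at most $ce^{-m/2}$. Outside the three exceptional events, (9) and (10) yield
$$\max_{k\le n}|Z_k|\le k_0+c\lambda\frac{H^2}{m}+\frac{m+c\log^2n}{\lambda}\le cH.$$
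The exceptional events have total probability at most $c(V(x_0)^2+n)e^{-m/2}$. This proves (7) if $c_0$ is large enough.

For (8), take $\eta=(\delta/3c_0)^2$ and $m=\eta m_n$. If $m<c_0\log^2n$, the right side of (8) exceeds one. Otherwise we note that $m\le T(m)\le\eta n$, so that $c_0H\le2c_0\sqrt\eta\,n<\delta n$, and apply (7). □

The strong law follows, also for the unbounded functions treated in [Saksman and Vihola 2010].

**Corollary 3** *Assume* (I) *or* (II), *and let $f$ be a measurable function such that $fe^{-\gamma U}$ is bounded for some $0\le\gamma<1/2$. For any initial distribution on $S$ and any $b>\gamma$, almost surely*
$$\frac1{n+1}\sum_{k=0}^nf(X_k)=\pi f+O(n^{b-1/2}).$$

**Proof.** We may fix $x_0$, and we let the constants depend on $x_0,f,\gamma,b$. Choose $\eta>0$ and $s\in[1/2,1)$ with $(1+\eta)\gamma<b$ and $s(1+\eta)>1$. Let $n$ run through the powers of two, and let $f_n$ equal $f$ on $\{U\le(1+\eta)\log n\}$ and zero elsewhere. Then
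$$|f_n|\le cn^{(1+\eta)\gamma},\qquad|\pi f-\pi f_n|\le cn^{-1/2}\pi(e^{(\gamma+1/2)U})\le cn^{-1/2}.$$
By Theorem 2(i) and the Borel–Cantelli lemma, almost surely $f_n(X_k)=f(X_k)$ for all $k\le n$ once $n$ is large. Now use (7) for a multiple of $f_n$, with $m=c_0\log^2n$. Since $T(m)$ is bounded by a power of $\log n$, the Borel–Cantelli lemma gives $\max_{k\le n}|Z_k(f_n)|=O(n^{b+1/2})$ almost surely. The same bound therefore holds for $f$. □

## 4 Proof of Theorem 2

The proof uses exponential supermartingales, in the manner of [Donsker and Varadhan 1975]. They are built from solutions of the Poisson equation, which was applied to deviation inequalities in [Glynn and Ormoneit 2002] and to adaptive chains in [Andrieu and Moulines 2006].

We begin with a drift estimate. Negative powers of $\pi$ are the drift functions of [Roberts and Tweedie 1996] and [Jarner and Hansen 2000]. Constants of order $1/D_C$, with a small set common to all $C$, were obtained in [Saksman and Vihola 2010, Proposition 15] by comparing the two sides of a contour along rays. We refine that comparison. For the sharp exponent we need the local rate
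$$a_C(x)=\int q_C(y-x)\,\alpha(x,y)^{1/2}\,dy$$
and the second lower bound in (c) below.

**Proposition 4** *Assume* (I) *or* (II). *There are a bounded set $K\subset S$ with $\pi(K)>0$ and constants $c_1,\dots,c_4>0$ such that the following hold on $S$ for all $C\in\mathcal C$.*

(a) $P_CV^j-V^j\le-c_1a_CV^j+c_2D_C^{-1}\mathbf 1_K$ *for $j=1,2$.*

(b) $P_C(x,\cdot)\ge c_3D_C^{-1}\pi(\cdot\cap K)$ *for $x\in K$.*

(c) $a_C(x)\ge c_4/D_C$. *If $|x|\le r$ and $C\le r^2I$, then also $a_C(x)\ge c_4|x|r^{-d}$.*

(d) $P_Ce^{sU}\le e^{sU}+c(s)$ *for $1/2\le s<1$.*

**Proof.** Write $D=D_C$. If $K\subset S$ is any bounded set with $\pi(K)>0$, then (3) and the bound $\alpha(x,y)\ge\pi(y)/M$ give (b). They also give both parts of (c) for $x\in K$, because $D\le cr^d$ when $C\le r^2I$. In case (I) we take $K=S$. Then $V=1$ and $a_C\le c/D$, which settles that case.

Assume (II), and put
$$E_x=\{y:U(y)\le U(x)-1\},\qquad b(x)=\int_{E_x}q_C(y-x)\,dy,\qquad b_s(x)=\int_{E_x^c}q_C(y-x)\alpha(x,y)^{1-s}\,dy.$$
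Thus $a_C=b+b_{1/2}$. Note that $U(x)\to\infty$ if and only if $|x|\to\infty$.

We first bound $b$ from below. Choose $\kappa\in(0,1)$ so that $\partial_rU\ge\max(2,\kappa|\nabla U|)$ far from the origin. Let $|x|$ be large, let $v$ be a unit vector with $|v-x/|x||\le\kappa/4$, and let $y=x-tv$ with $0\le t\le\kappa|x|/8$. Then $|v-y/|y||\le\kappa/2$, and so $v\cdot\nabla U(y)\ge\partial_rU(y)/2\ge1$. Therefore
$$x-tv\in E_x\qquad\text{for }1\le t\le\kappa|x|/8.\tag{11}$$
Let $\varepsilon_0\sigma^2$ be the least eigenvalue of $C$, and put $t_1=\min(2\sigma,\kappa|x|/8)\ge2$. The points in (11) with $t\le t_1$ fill a volume of at least $ct_1^d\ge ct_1$, and they satisfy $|tv|_C\le c$. Hence
$$b(x)\ge ct_1/D\ge c/D.\tag{12}$$
If $|x|\le r$ and $C\le r^2I$, then $D\le c\sigma r^{d-1}$ and $t_1/\sigma\ge c|x|/r$. Thus (12) proves (c) for large $|x|$.

We next show that for fixed $s\in[1/2,1)$
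$$b_s(x)/b(x)\to0\quad\text{as }|x|\to\infty,\text{ uniformly in }C.\tag{13}$$
Replace $q_C(y-x)$ by the larger function
$$\tilde q(y)=\gamma_0D^{-1}\max\bigl(e^{-|y-x|_C^2/2},\,(2+|y|)^{-d-1}\bigr).$$
For a unit vector $v$ put $\omega(t)=\tilde q(tv)t^{d-1}$. Where the first term of the maximum is active, $|y-x|_C^2\le2(d+1)\log(2+|y|)$. The locally Lipschitz function $\log\omega$ consequently satisfies
$$|(\log\omega)'(t)|\le\ell(t):=c\sqrt{\log(2+t)}\qquad\text{for almost all }t\ge1,$$
where $\ell\ge1$ does not depend on $x$, $v$ or $C$.

Given $N\ge1$, condition (5) provides $r_N\ge1$ such that $(1-s)\partial_rU(y)\ge(N+1)\ell(|y|)$ for $|y|\ge r_N$. Suppose that $U(x)-1>\sup_{|y|\le r_N+1}U(y)$. Then $\{t\ge0:tv\in E_x\}=[0,t_v]$, where $t_v>r_N+1$ and $U(t_vv)=U(x)-1$. For $t>t_v$ we obtain
$$\omega(t)\alpha(x,tv)^{1-s}\le e^{1/2}\omega(t_v)\exp\Bigl(-N\int_{t_v}^t\ell\Bigr).$$
On the other hand, $\omega\ge\omega(t_v)/e$ on the interval $[t_v-1/\ell(t_v),t_v]$. Since $\ell$ increases,
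$$\int_{t_v}^\infty\omega(t)\alpha(x,tv)^{1-s}\,dt\le\frac{e^{1/2}\omega(t_v)}{N\ell(t_v)}\le\frac5N\int_0^{t_v}\omega(t)\,dt.$$
Integration over $v$, together with (12), gives $b_s(x)\le5N^{-1}(b(x)+c/D)\le cb(x)/N$. This proves (13).

Finally, the definition of $\alpha$ shows that
$$\alpha(x,y)e^{s'U(y)}\le\alpha(x,y)^{1-s}e^{s'U(x)}\qquad\text{for }0\le s'\le s.\tag{14}$$
Splitting the integral (4) into the parts over $E_x$ and $E_x^c$, we get
$$P_Ce^{s'U}-e^{s'U}\le\bigl(b_s-(1-e^{-1/4})b\bigr)e^{s'U}\qquad\text{for }1/4\le s'\le s.\tag{15}$$
By (13) the right side is negative outside a sublevel set of $U$, and on that set it is bounded. This gives (d).

Now take $s=1/2$ and $K=\{U\le u_0\}$ with $u_0$ large. Outside $K$, claim (a) follows from (13) and (15). On $K$ it follows from (15), since there $V$ is bounded and $a_C\le\gamma_0D^{-1}e^{u_0/2}\int e^{-U/2}\le c/D$. □

**Proposition 5** *Assume* (I) *or* (II), *and let $|f|\le1$ and $\pi f=0$. There are functions $g_C(x)$, jointly measurable on $\mathcal C\times S$, such that*
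$$g_C-P_Cg_C=f,\qquad|g_C|\le c_5D_CV.$$
*If $\Lambda\ge\log(3D_C)$ and $\eta=\varrho(C,C')\le1/(8\Lambda)$, then*
$$|g_{C'}-g_C|\le c\eta\Lambda D_CV.\tag{16}$$

**Proof.** We use the splitting construction of [Nummelin 1984]. By (b), the kernel
$$Q_C(x,\cdot)=P_C(x,\cdot)-c_3D_C^{-1}\mathbf 1_K(x)\pi(\cdot\cap K)$$
is nonnegative. Put $G_C=\sum_{j\ge0}Q_C^j$. By (a), the function $W=V+c_2/(c_3\pi(K))$ satisfies $W-Q_CW\ge c_1a_CV$. Iterating this and using (c), we find
$$G_C(a_CV)\le cV,\qquad G_CV\le c_5D_CV.\tag{17}$$
In particular $Q_C^jV\to0$ pointwise. Define $g_C=G_Cf$. Then
$$g_C-P_Cg_C=f-c_3D_C^{-1}\mathbf 1_K\int_Kg_C\,d\pi.$$
Since $\pi V<\infty$, we may integrate this identity against $\pi$. We find $\int_Kg_C\,d\pi=0$, and the first two claims follow.

The difference $g=g_{C'}-g_C$ also has integral zero over $K$. Hence
$$g-Q_Cg=g-P_Cg=\xi:=(P_{C'}-P_C)g_{C'}.$$
As $Q_C^jg\to0$, we have $|g|\le G_C|\xi|$. From (4), (14) and $D_{C'}\le e^{d\eta/2}D_C$ we get
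$$|\xi(x)|\le cD_CV(x)\int|q_{C'}-q_C|(z)\,\alpha(x,x+z)^{1/2}\,dz.\tag{18}$$
Put $w=d+|z|_C^2$. Then $|\log(q_{C'}/q_C)|\le\eta w$, and so $|q_{C'}-q_C|\le\eta we^{\eta w}q_C$. The region $|z|_C^2\le4\Lambda$ thus contributes at most $c\eta\Lambda a_C(x)$ to the integral in (18). Its complement contributes at most
$$\eta e^{-\Lambda}\int we^{w/8}e^{|z|_C^2/4}q_C(z)\,dz\le c\eta/D_C\le c\eta\,a_C(x).$$
Therefore $|\xi|\le c\eta\Lambda D_Ca_CV$, and the first bound in (17) yields (16). □

**Proof of Theorem 2.** By (d), the process $e^{sU(X_k)}+c(s)(n-k)$, $0\le k\le n$, is a nonnegative supermartingale. The maximal inequality gives (i).

The other two parts rest on the following observation. Suppose that we have sets $\mathcal C'\subset\mathcal C$ and $S'\subset S$, functions $h_C\ge1/2$ and $\varphi_C$ on $S$, and a number $L$, such that for $C,C'\in\mathcal C'$
$$e^{\varphi_C}P_Ch_C\le h_C\ \text{ on }S',\qquad h_{C'}\le e^{L\varrho(C,C')}h_C\ \text{ on }S.\tag{19}$$
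Let $\tau$ be the first $k$ with $(X_k,\Gamma_k)\notin S'\times\mathcal C'$. Applying the second inequality and then the first, we see that
$$Y_k=\mathbf 1_{\{k<\tau\}}\exp\Bigl(\sum_{i<k}\varphi_{\Gamma_i}(X_i)-L\Delta_k\Bigr)h_{\Gamma_k}(X_k)$$
is a supermartingale. The first inequality also gives $h_C\ge e^{\varphi_C}/2$ on $S'$. Consequently
$$\mathbf P\Bigl(\sum_{i\le k}\varphi_{\Gamma_i}(X_i)>u+L\Delta_k\text{ for some }k<\tau\Bigr)\le2e^{-u}\sup_{C\in\mathcal C'}h_C(x_0).\tag{20}$$

To prove (ii), let $\mathcal C'=\{C\le r^2I\}$ and $S'=\{x\in S:|x|\le r\}$, and put $\lambda=c_1c_4r^{-d-1}/2$. By (c), $\lambda|x|^2\le c_1a_C(x)/2$ on these sets. By (6) there is a constant $B$ with $|x|^2\le Bc_1c_4V(x)^2/2$ on $S$. Define
$$h_C=1+B\lambda D_CV^2.$$
Then (a) gives
$$P_Ch_C-h_C\le-c_1B\lambda D_Ca_CV^2+c_2B\lambda.$$
On $S'$, the quantity $\frac12c_1B\lambda D_Ca_CV^2$ is at least $\lambda|x|^2$ by the choice of $B$, and at least $\lambda|x|^2(h_C-1)$ by the choice of $\lambda$. Hence
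$$P_Ch_C\le(1-\lambda|x|^2+c_2B\lambda)h_C\quad\text{on }S'.$$
Thus (19) holds with $\varphi_C(x)=\lambda(|x|^2-c_2B)$ and $L=d/2$. Since $\lambda D_C\le c$ on $\mathcal C'$, we have $h_C\le cV^2$, and (20) proves (ii).

To prove (iii), we may assume $\pi f=0$. Put
$$c_*=\min(1,c_1c_4/2),\qquad B=\max\bigl(c_5^2,\,2c_5/(c_1c_4)\bigr).$$
Take $\mathcal C'=\{\lambda D_C\le c_*\}$, $S'=S$ and
$$h_C=1+\lambda g_C+B\lambda^2D_C^2V^2.$$
With $y=\lambda D_CV$ we have $|\lambda g_C|\le c_5y\le(1+By^2)/2$, so that
$$\tfrac12(1+By^2)\le h_C\le\tfrac32(1+By^2).\tag{21}$$
Propositions 4 and 5 give
$$P_Ch_C-h_C\le-\lambda f-c_1c_4B\lambda^2D_CV^2+c_2B\lambda^2D_C.$$
Moreover,
$$\lambda|f(h_C-1)|\le\lambda^2D_CV^2(c_5+B\lambda D_C)\le c_1c_4B\lambda^2D_CV^2.$$
It follows that $P_Ch_C\le(1-\lambda f+2c_2B\lambda^2D_C)h_C$. So the first condition in (19) holds with $\varphi_C=\lambda f-2c_2B\lambda^2D_C$.

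For the second condition, let $\eta=\varrho(C,C')$ and $\Lambda=\log(3/\lambda)\ge\log(3D_C)$. If $\eta\Lambda\le1/8$, then (16) and (21) give
$$|h_{C'}-h_C|\le c\eta\Lambda y+c\eta y^2\le c\eta\Lambda h_C.$$
If $\eta\Lambda>1/8$, then (21) alone gives $h_{C'}\le3e^{d\eta}h_C\le e^{(9+d)\Lambda\eta}h_C$. We may therefore take $L=c\Lambda$. Finally $h_C\le cV^2$ on $\mathcal C'$, and (20) applied to $f$ and $-f$ proves (iii). □

## 5 Lower bounds and comparison with the non-adaptive method

For a Metropolis chain with a fixed covariance we have $\Delta_k=0$. Theorem 2(iii), with a small constant $\lambda$ and $u=\lambda\delta n/2$, then shows that $\mathbf P(|Z_n|\ge\delta n)$ decays exponentially in both classes (I) and (II). We now show that the slower speed in Theorem 1 is a true feature of AM.

Fix a starting point with $\pi(x_0)>0$. Call a pair $(f,\delta)$ *admissible* if $f$ is bounded and measurable, $\delta>0$, and $\pi(\{f>\pi f+\delta\})>0$. For such a pair put
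$$p_n=\mathbf P(Z_n\ge\delta n).$$
From now on the constants may also depend on $x_0$, $f$ and $\delta$, and $n$ is large.

**Theorem 6** *The following statements hold for all values of the parameters, all starting points and all admissible pairs.*

(a) *Let $\pi$ satisfy* (II), *and let $m_n'$ be the least integer $m$ with $mR(m)^{2/3}>n$. Then $p_n\ge\exp(-cm_n')$. In particular, if $d=1$ then $-\log p_n\asymp m_n$.*

(b) *For each $d\ge1$ and $p>1$ there is a smooth density, depending only on $d$ and $p$, which satisfies* (II), *has $U(x)\asymp|x|^p$ for large $|x|$, and gives*
$$-\log p_n\asymp m_n\asymp n^{p/(p+\theta)}.$$

**Theorem 7** *Let $\pi$ be any probability density on $\mathbb R^d$, and let $\pi(x_0)>0$. The AM chain satisfies*
$$\limsup_{n\to\infty}\frac1n\log\mathbf P(|Z_n(f)|\ge\delta n)<0$$
*for all bounded measurable $f$ and all $\delta>0$ if and only if $\pi$ agrees almost everywhere with a density of class* (I).

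We begin with some preparations. For an admissible pair there are $h>0$ and a bounded set $F$ of positive volume on which $\pi\ge h$ and $f\ge\pi f+\delta+h$. Hence there is $\eta_0>0$ such that $Z_n\ge\delta n$ whenever $X_k\in F$ for all $\eta_0n\le k\le n$.

We force this event by an *itinerary*, which places one requirement on each step. The *cost* of a step is the supremum of minus the logarithm of its conditional probability, over the histories that meet the earlier requirements. An itinerary of total cost $w$ is followed with probability at least $e^{-w}$. Three estimates will be used.

*Jumps.* By (3), a jump from $X_k$ into a set $G$ of volume at least $c$ costs at most
$$c+\log D_k+\sup_{y\in G}\Bigl(\tfrac12|y-X_k|_{\Gamma_k}^2-\log\alpha(X_k,y)\Bigr).\tag{22}$$
Recall that $\alpha(x,y)\ge\pi(y)/M$ when $\pi$ is bounded.

*Rejections.* If the probability of rejection is bounded below, a rejection costs at most a constant times the probability of acceptance. Furthermore,
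$$\text{a rejection at a point of }F\cup\{x_0\}\text{ at time }k\text{ costs at most }c/D_k.\tag{23}$$
Indeed, we may assume $\pi(x_0)\ge h$. At a point $x$ with $\pi(x)\ge h$ the acceptance probability is at most $\gamma_0/(hD_k)$, which proves (23) for large $D_k$. The set $\{\pi>h/2\}$ covers at most half of the ball of volume $4/h$ centered at $x$. So the rejection probability is at least $c/D_k$, which proves (23) for bounded $D_k$.

*Covariances.* Suppose that $k\ge t_0$, that at least $j$ of the states $X_0,\dots,X_k$ lie within a fixed distance $\rho$ of a point $y$, and that at least $j$ lie within that distance of $y'$. Then
$$\Gamma_k\ge\frac{cj}{k}(y-y')(y-y')^T,\qquad\text{and hence}\qquad|y-y'|_{\Gamma_k}^2\le\frac{ck}{j}.\tag{24}$$
To see this, test with a unit vector $u$. Use (2) if $|u\cdot(y-y')|\ge4\rho$, and use $\Gamma_k\ge\varepsilon_0I$ otherwise.

**Proof of Theorem 6.** The bound $-\log p_n\ge cm_n$ follows from (8), and $m_n'=m_n+1$ when $d=1$. It remains to construct the itineraries.

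(a) Put $m=m_n'$ and $R=R(m)-1$. Then $R\to\infty$, $R\le cm$ and $m=o(n)$. Let $Rv$, with $|v|=1$, be a point of $\{U\le m\}$ farthest from the origin. By (5) we also have $U(\sqrt Rv)\le m$. By (11) there are sets $G_1$ and $G_2$ of volume at least $c$, within distance 2 of $\sqrt Rv$ and $Rv$ respectively, on which $U\le m$.

The chain is required to reject $t_0$ times, jump to $G_1$, jump to $G_2$, reject $m$ times, jump to $F$, and then reject until time $n$.

The first jump has length $O(\sqrt R)$. After it, (24) gives $|v|_{\Gamma_k}^2\le c/R$. So the increments $z$ of both outward jumps satisfy $|z|_{\Gamma_k}^2\le cR$. For the jump to $F$, (24) with $j=1$ gives $|z|_{\Gamma_k}^2\le cm$. Since $D_k\le cR^d$, each of the three jumps costs at most $cm$.

At a point of $G_2$, the proposed increment satisfies $v\cdot z\ge3$ with probability at least $c$. The candidate then has norm at least $R+1$, so that $U\ge m+1$ there, and it is rejected with probability at least $1-1/e$. The stay in $G_2$ thus costs at most $cm$, and so do the first $m$ rejections in $F$. After these, $D_k\ge cR\sqrt{m/k}$ by (24). By (23), the remaining steps cost at most
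$$\sum_{k\le n}\frac{c\sqrt k}{R\sqrt m}\le\frac{cn^{3/2}}{R\sqrt m}\le cm.$$

(b) Let $\Phi_0(x)=2\|x\|_1-\|x\|_\infty$. Let $\Phi$ be its convolution with a smooth probability density supported in the unit ball, and take $\pi$ proportional to $\exp(-\Phi^p)$. The function $\Phi_0$ is Lipschitz, positively homogeneous of degree one, and at least $|x|$. Hence $|\Phi-\Phi_0|\le c$ and $|\nabla\Phi|\le c$, and Euler's identity gives $x\cdot\nabla\Phi(x)\ge|x|-c$. Thus (II) holds and $U\asymp|x|^p$ for large $|x|$. By (a) we may assume $d\ge2$.

Define $R$, $m$ and $N$ by
$$R^{p+\theta}=n,\qquad m=R^p,\qquad N=mR^{d-1}.$$
Then $N=o(n)$, because $d-1<\theta$. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $B_j$ be the unit ball centered at $Re_j$. Put $v=(1,\dots,1)/\sqrt d$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. The points $Re_j$ are tips of a level set of $\Phi_0$, and they lie in one hyperplane. A chain that has learned this hyperplane can remain near them at little cost. The itinerary has four stages.

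1. Reject $t_0$ times, jump in turn to the unit balls centered at $\sqrt Re_1,\dots,\sqrt Re_d$, and then to $B_1,\dots,B_d$.
2. For $i=1,\dots,\lfloor\log_2N\rfloor$, visit $B_1,\dots,B_d$ in turn. Each visit consists of one jump and $2^i-1$ rejections.
3. Jump in turn to the unit balls centered at $(R-i)e_d$, $i=1,\dots,\lfloor R\rfloor$, and then to $F$. Denote the time of arrival by $k_1$, so that $k_1\asymp N$.
4. Reject until time $n$.

Throughout, $D_k\le cR^d$. The first $d$ jumps have length $O(\sqrt R)$, and for the rest of stage 1 we have $\Gamma_k\ge cRI$ by (24). Thus stage 1 costs at most $c(R+R^p)\le cm$.

At any time $k$ from the end of stage 1 up to $2k_1$, each $B_j$ contains at least $ck$ past states. By (24),
$$\Gamma_k\ge c(R^2\Pi+I).\tag{25}$$
All the jumps in stages 2 and 3 therefore have $|z|_{\Gamma_k}\le c$. They change $\Phi$ by $O(1)$, and hence $U$ by $O(R^{p-1})$. There are $O(R)$ of them, so their total cost is at most $cR(\log R+R^{p-1})\le cm$.

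Consider now a rejection at $x\in B_j$ at time $k$ of stage 2. Let $y=x+z$ be the candidate, and put $\zeta=v\cdot z$. Then $\sum_iy_i=R+\sqrt d\,\zeta+O(1)$. Since $\Phi_0(y)\ge\sum_iy_i$, we have $\alpha(x,y)\le1/e$ when $\zeta$ exceeds a constant. So the rejection probability is bounded below.

To bound the acceptance probability, let $y_l$ be a coordinate of $y$ of largest modulus, and put $b=\sum_{i\ne l}|y_i|$. Then
$$\Phi_0(y)\ge\sum_iy_i+b,\qquad|y-Re_l|\le2b+\Bigl|\sum_iy_i-R\Bigr|.$$
Hence $\Phi(y)-\Phi(x)\ge\frac12|y-Re_l|-c(1+|\zeta|)$. Since $\Phi(x)\ge1$ and $p>1$, this implies
$$\alpha(x,y)\le\sum_{l=1}^d\min\bigl(1,\ e^{c(1+|\zeta|)-|y-Re_l|/2}\bigr).$$
For fixed $\zeta$, the integral of the right side over $\Pi z\in v^\perp$ is at most $c(1+|\zeta|)^{d-1}$.

If $u\perp v$ is a unit vector, the conditional variance of $u\cdot z$ given $\zeta$ equals $\min_t(u-tv)^T\Gamma_k(u-tv)$, which is at least $cR^2$ by (25). The conditional density of $\Pi z$ is therefore at most $cR^{1-d}$. All but a bounded number of past states lie in $\bigcup_jB_j$, so (2) shows that $\zeta$ has variance at most $c(1+R^2/k)$. Altogether, the acceptance probability is at most
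$$cR^{1-d}(1+R/\sqrt k)^{d-1}\le c\bigl(R^{1-d}+k^{-(d-1)/2}\bigr).$$
The sum over $k\le cN$ is at most $c(m+\sqrt{mR})$ if $d=2$, and at most $c(m+\log N)$ if $d\ge3$. In both cases the rejections of stage 2 cost at most $cm$.

In stage 4, up to time $2k_1$, we have $D_k\ge cR^{d-1}$ by (25). These steps cost at most $cN/R^{d-1}=cm$. Afterwards $F$ and each $B_j$ contain at least $cN$ past states, so that $\Gamma_k\ge c(NR^2/k)I$ by (24). The remaining cost is at most
$$cn\Bigl(\frac{n}{NR^2}\Bigr)^{d/2}=cmR^{\theta(1+d/2)-d(d+1)/2}=cm.$$
Thus $p_n\ge e^{-cm}$, where $m=n^{p/(p+\theta)}$. □

**Proof of Theorem 7.** Changing $\pi$ on a null set that does not contain $x_0$ leaves the law of the chain unchanged. Sufficiency therefore follows from (8).

Suppose that $\pi$ is not essentially bounded. Let $f$ be the indicator of $\{\pi\ge h_0\}$, with $h_0$ so large that $\pi f\le1/2$, and let $\delta=1/4$. For any $h>\max(h_0,\gamma_0)$, the chain enters $\{\pi\ge h\}$ at the first step with positive probability. There the acceptance probability is at most $\gamma_0/h$. Hence $p_n\ge c(h)(1-\gamma_0/h)^n$, and letting $h\to\infty$ shows that $n^{-1}\log p_n\to0$.

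It remains to consider a bounded density for which some unit vector $v$ has $\pi(\{v\cdot x>r\})>0$ for all $r$. Take any admissible pair. Fix $\eta\in(0,\eta_0/3)$ and a large $r$, and put $j=\lfloor\eta n\rfloor$. In the following itinerary, $c$ is independent of $\eta$ and $r$.

First the chain rejects $j$ times, at cost at most $cj$. Then it jumps to a bounded subset of $\{v\cdot x>r\}$ of positive volume on which $\pi$ is bounded below, at cost $c(r)$. During the next $j$ steps we only require the proposed increments to satisfy $v\cdot z\ge0$ and $|z|_{\Gamma_k}\le1$. This costs at most $cj$ and keeps the chain in the half-space. Each such step multiplies $1+\max_i|X_i|$ by at most a constant, so at the end $\log D_k\le c(r)+cj$. By (22) and (24), a jump to $F$ now costs at most $c(r)+cj$.

From then on the chain rejects. By (2) we have $v^T\Gamma_kv\ge c\eta r^2$ at these times, and so $D_k\ge cr\sqrt\eta$. Using (23), we obtain
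$$\liminf_{n\to\infty}\frac1n\log p_n\ge-c\Bigl(\eta+\frac1{r\sqrt\eta}\Bigr).$$
Let first $r\to\infty$ and then $\eta\to0$. □

**Remark 2** For $d\ge2$, Theorem 6(b) shows that the exponent in Theorem 1 is the best possible one in terms of $d$ and $p$. We do not claim that every target attains it. In particular, the exact exponent for the Gaussian distribution in dimension $d\ge2$ remains open, although the Appendix determines its order in $d$.

## Appendix

The target in Theorem 6(b) has pointed level sets. The following example shows that the exponent tends to zero with the dimension also when the level sets are balls.

**Example.** Let $\pi$ be the standard Gaussian density on $\mathbb R^d$. For every admissible pair and all large $n$,
$$cn^{2/(d+2)}\le-\log p_n\le cn^{b_d},\qquad b_d=\min\Bigl(\frac{d+2}{2d+2},\frac{32}{d}\Bigr).$$

The left inequality follows from (8), since $\theta\le d$. For the right one we use two itineraries within a ball of radius $O(R)$. There any jump to a unit ball or to $F$ costs at most $cR^2$. Moreover,
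$$\alpha(x,x+z)=\min\bigl(1,e^{-x\cdot z-|z|^2/2}\bigr).\tag{26}$$
Considering the event $\{x\cdot z\ge0,\ |z|\ge1\}$, we see that the rejection probability is bounded below everywhere.

First let $R^2=n^{(d+2)/(2d+2)}$. The chain spends $\lceil R^2\rceil$ steps at $x_0$ and in each of the unit balls centered at $Re_1,\dots,Re_d$. It then jumps to $F$ and rejects. At that stage $\Gamma_k\ge c(R^4/k)I$ by (24), so the total cost is at most $c(R^2+n^{1+d/2}R^{-2d})\le cR^2$.

For the exponent $32/d$ we may assume $d>32$. Put $s=2/(d-1)$ and $l=\lfloor(d-1)/4\rfloor-1$, so that $(l+1)s\le1/2$ and $l\ge d/4-2$. Let $J$ be the largest integer with $Js<2+l/4$. Then $J\ge d$ and $Js\ge d/16$. Define $R$ by $R^{Js}=n$. Since $R^2\le n^{32/d}$, it suffices to find an itinerary of cost $cR^2$.

Choose $y_0$ with $|y_0|^2=JR^2$. For $1\le k<J$ we define $y_k=y_{k-1}+Rv_k$, where $v_k$ is a unit vector that is orthogonal to $v_{k-1},\dots,v_{k-d+2}$ and satisfies $v_k\cdot y_{k-1}=-R$. Vectors $v_j$ with $j\le0$ are omitted. Inductively,
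$$|y_k|^2=(J-k)R^2,\qquad y_k\perp v_k,\dots,v_{k-d+2}.\tag{27}$$
The choice of $v_k$ is possible because the orthogonal complement of $v_{k-1},\dots,v_{k-d+2}$ has dimension at least two and contains $y_{k-1}$, whose norm is at least $R$.

Let $n_k=\lfloor R^{ks}\rfloor$ for $k\ge0$, and $n_{-1}=0$. Stage $k$ consists of the times $n_{k-1}<t\le n_k$. For $k<J$ it starts with a jump to the unit ball centered at $y_k$, and for $k=J$ with a jump to $F$. All other steps are rejections. Since $n_{d-1}\le R^2$, the jumps and the stages $k<d$ together cost at most $cR^2$.

Let $t$ belong to a stage $k\ge d$. Applying (24) to the pairs $y_{j-1},y_j$ with $k-l\le j\le k-1$, we get
$$\Gamma_t\ge cR^{2-(l+1)s}\sum_{j=k-l}^{k-1}v_jv_j^T\ge cR^{3/2}\sum_{j=k-l}^{k-1}v_jv_j^T.\tag{28}$$
The last sum is a projection of rank $l$. Thus $D_t\ge cR^{3l/4}$, and by (23) stage $J$ costs at most $cnR^{-3l/4}\le cR^2$.

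Finally let $d\le k<J$ and $x=X_t$. By (27), $y_k\cdot y_j=|y_k|^2$ for $k-d+1\le j\le k$. Hence $y_k\cdot X_i=|y_k|^2+O(R)$ for $n_{k-d}<i\le t$. There are at most $ctR^{-2}$ earlier states, and for them the deviation is $O(R^2)$. So (2) gives $y_k^T\Gamma_ty_k\le cR^2$. As $\|\Gamma_t\|\le cR^2$, we also have $x^T\Gamma_tx\le cR^2$.

The proposed increment therefore satisfies $|x\cdot z|\le R\log R$, except with probability at most $2e^{-c\log^2R}$. If this holds and $|z|^2>4R\log R$, then (26) gives $\alpha\le e^{-R\log R}$. By (28), the probability that $|z|^2\le4R\log R$ is at most $c(R\log R)^{l/2}R^{-3l/4}$. The acceptance probability is thus at most $cR^{-l/4}(\log R)^{l/2}$. The stages $d\le k<J$ consequently cost at most
$$cR^{Js-l/4}(\log R)^{l/2}\le cR^2,$$
which completes the proof. □
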